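\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,textwidth=6in,textheight=8.5in]{geometry}
\usepackage[round,semicolon,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\spn}{\operatorname{span}}

\title{Causal Discovery among Latent Variables\\ without Measurement Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From one population, a Gaussian directed acyclic graph (DAG) among latent
constructs can be learned only up to Markov equivalence. Several populations
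reveal more when the variables are on a common scale, but translated
questionnaires need not provide one. We study linear Gaussian systems in which
every item parameter may differ across groups, so that only the latent
correlation matrix of each group is available. First, suppose that a DAG fits
two groups with the same path coefficients up to changes of units, and that no
edge has a zero direct or total effect. If the disturbance variances of one
group are generic, then every edge on a cycle of the skeleton is a true,
unconfounded direct effect in that group. The true system is not assumed to be
acyclic, faithful or free of confounding, and we determine exactly which edges
are certified in this way. Second, we consider systems with feedback and
confounding in which only the disturbance means and variances differ across
groups. For every directed graph on at least ten nodes and generic parameters,
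including generic disturbance covariances, four groups identify the relative
scales of all constructs among systems with no more edges. They also identify
the graph and its coefficients if loop gains are restricted to be below one.
Three groups do not suffice in general. We give large-sample guarantees for both
results.
\end{abstract}

\begin{quotation}\small\noindent\textbf{Keywords:}
Latent variables, causal discovery, measurement invariance, multigroup analysis,
hidden confounding, feedback
\end{quotation}

\section{Introduction}

\subsection{Background}

\citet{ZCM} developed DAG-CLIP, a pairwise likelihood method that learns a DAG
among latent constructs from categorical items. Assuming acyclicity,
faithfulness and independent disturbances, it recovers the Markov equivalence
class (MEC) of the true graph. A researcher who reads the resulting arrows
causally needs two further answers: which member of the class is correct, and
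whether an arrow could be the product of an omitted cause or of feedback.

Data from several populations can answer both questions
\citep{ICP,backShift}, and international surveys supply dozens of populations.
Nevertheless, \citet{ZCM} confine their analysis of the TIMSS survey to one
country, in part because translations and item parameters vary across countries.
This variation is a basic obstacle. When the item parameters are free in each
group, every construct has an unknown unit in every group. One can then tell
neither whether a regression coefficient has stayed the same nor whether a
variance has changed, and these are the comparisons on which multi-population
causal discovery rests. The usual remedy is to establish measurement invariance
\citep{Meredith}, at least for some anchor items, before comparing structural
parameters. We show that for causal discovery this step can largely be omitted.

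\subsection{Contributions}

We work with linear Gaussian systems and impose no relation between the
measurement parameters of different groups. There are three contributions.

\begin{enumerate}
\item We show that a two-group fit certifies causation
(Theorem~\ref{thm:two}). Suppose that a DAG fits two groups with common
coefficients after rescaling, with nonzero direct and total effects on its
edges. If the disturbance variances of one group are generic, then all edges
except certain bridges are unconfounded direct effects in that group, with the
fitted standardized values. The true system may be any linear Gaussian system,
and the list of exceptional bridges is exact. For a faithful DAG with common
coefficients, two generic groups reduce the MEC to precisely those members that
differ from the truth only on bridges.

\item We show that four groups identify systems with feedback and confounding
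(Theorem~\ref{thm:four}). Here the coefficients and disturbance covariances are
common to the groups, all parameters are generic, there are at least ten
constructs, and competing systems have no more edges than the true one. The graph
is arbitrary. The relative scales are then identified, and so are the graph and
coefficients when loop gains are below one. With a common scale, three groups are
needed and suffice \citep{backShift}. Without one, three fail in general. The
worst-case cost of giving up measurement invariance is thus exactly one group.

\item We turn both results into procedures based on separate estimates of the
latent correlation matrices (Theorem~\ref{thm:large}). The first is uniformly
valid over compact sets of systems when the disturbance variances have a bounded
density. The second is consistent for generic systems with loop gains below one.
\end{enumerate}

\subsection{Related Literature}

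We discuss three topics: causal discovery from several populations, the linking
of latent scales, and the techniques used in the proofs.

Changes in disturbance variances have long been used for identification
\citep{Rigobon}. Invariant regressions underlie the methods of \citet{ICP} and
\citet{Ghassami}. The closest results to ours are those of \citet{Gamella}, who
characterize the Gaussian DAGs compatible with unknown changes of variance, and
\citet{backShift}, whose model with feedback and common confounding we adopt in
Section~\ref{sec:four}. Later work treats perturbed confounders
\citep{Taeb,Xu} and nonlinear mechanisms \citep{Montagna,MontagnaLocatello}. In
all of these papers the variables have the same units in all populations. We are
not aware of an earlier identification theory for the case where they do not. The
difference is real: when the skeleton is a tree, a common scale lets two generic
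groups orient every edge, whereas by Corollary~\ref{cor:mec} they orient nothing
beyond the MEC without one.

In psychometrics, \citet{Raykov} observed that equality constraints across groups
can separate equivalent path models. Methods that link scales without known
anchors, such as those of \citet{AM} and \citet{CLOX}, rely on most items being
invariant or nearly so. Theorem~\ref{thm:four} links the units through the
structural model, even if no item is invariant.

Products around cycles are the classical invariants of diagonal similarity
\citep{ES}. Comparing tangent spaces to prove generic uniqueness is a standard
idea in tensor decomposition \citep{CO}. The odd-cycle argument for sparse graphs
resembles that of \citet{LDH}. Once the scales are linked, the last step of
Theorem~\ref{thm:four} is the argument of \citet{backShift}; see also
\citet{Lacerda}. The new ingredients are Propositions~\ref{prop:const}
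and~\ref{prop:rank}.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:id} the
identification results, and Section~\ref{sec:large} the procedures and their
theory. Section~\ref{sec:dis} discusses limitations. The proofs are in the
appendix.

\section{Model Framework}\label{sec:model}

There are $m$ constructs and $R$ groups. In group $g$ the constructs satisfy
\begin{equation}\label{eq:sem}
\xi=B_g^\top\xi+\zeta,\qquad \zeta\sim\mathcal N(\nu_g,\Psi_g),\qquad
\Psi_g=C_g+\diag(\omega_g)\succ0 .
\end{equation}
The matrices $B_g$ and $C_g$ have zero diagonal, and $I-B_g$ is invertible. The
entry $B_{g,jk}$ is the direct effect of $\xi_j$ on $\xi_k$. Directed cycles are
allowed, and a nonzero entry of $C_g$ represents hidden confounding. For a
coefficient matrix $B$ we write $W=I-B^\top$ and $A=W^{-1}$. The covariance and
correlation matrices in group $g$ are
\[
\Sigma_g=A_g\Psi_gA_g^\top,\qquad \Phi_g=\corr(\Sigma_g).
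\]
Let $\sigma_{gk}=\Sigma_{g,kk}^{1/2}$, and let
$\mathcal W(C)=\{\omega:C+\diag(\omega)\succ0\}$, an open convex set.

\begin{assumption}[Unlinked measurement]\label{ass:meas}
The responses in group $g$ have a distribution $p_g(\,\cdot\,;\alpha_g,\Phi_g)$
from which $\Phi_g$ is identified. The measurement parameters
$\alpha_1,\ldots,\alpha_R$ vary independently of each other and of the structural
parameters.
\end{assumption}

\begin{example}[Graded response model]
An ordinal item is obtained by cutting $a\xi_k+\varepsilon$ at a set of
thresholds, where $\varepsilon$ is standard normal noise. Let each construct have
at least three items with nonzero loadings, one of them known to be positive, and
let all loadings and thresholds depend on the group. They absorb the mean and
standard deviation of $\xi_k$, and Assumption~\ref{ass:meas} holds.
\end{example}

\begin{example}[Distorted observations]
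In group $g$ one observes $h_{gk}(\xi_k)$ for unknown strictly increasing
functions $h_{gk}$. The copula identifies $\Phi_g$, so
Assumption~\ref{ass:meas} holds. The results therefore also cover observed
variables with monotone batch effects.
\end{example}

Under Assumption~\ref{ass:meas}, the information about \eqref{eq:sem} is exactly
$(\Phi_1,\ldots,\Phi_R)$. Throughout, ``generic'' and ``almost every'' refer to
Lebesgue measure.

\section{Identifiability}\label{sec:id}

\subsection{Two Groups: Certifying a DAG}\label{sec:two}

A DAG $H$ \emph{induces} $\Sigma\succ0$ if $\mathcal N(0,\Sigma)$ is Markov with
respect to $H$. In that case let $\beta_{jk}(\Sigma)$ be the coefficient of $j$
in the regression of $k$ on its parents in $H$. The total effect $T_{jk}(\Sigma)$
is the sum, over directed paths from $j$ to $k$, of the products of these
coefficients.

\begin{definition}[Common-path fit]
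A DAG $H$ is a \emph{common-path fit} to $(\Phi_1,\Phi_2)$ if it induces both
matrices and there are $d_1,\ldots,d_m>0$ such that, on every edge $j\to k$,
\[
\beta_{jk}(\Phi_2)=\beta_{jk}(\Phi_1)\,d_k/d_j,\qquad
\beta_{jk}(\Phi_1)\ne0,\qquad T_{jk}(\Phi_1)\neq0 .
\]
\end{definition}

This is a property of the two correlation matrices alone. For a cycle in the
skeleton of $H$, define its \emph{cycle ratio} as $\prod_e\beta_e^{\pm1}$, with
exponent $+1$ on edges traversed forwards and $-1$ on the others. For nonzero
coefficients, the numbers $d_k$ exist if and only if the two groups have the same
signs on all edges and the same cycle ratios.

\begin{definition}[Loose edge]
A \emph{bridge} of $H$ is an edge that lies on no cycle of the skeleton. An edge
is \emph{loose} if it lies on a directed path of bridges $i_1\to\cdots\to i_p$ in
which $i_1$ has no parent and each of $i_2,\ldots,i_{p-1}$ has exactly one.
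\end{definition}

\begin{theorem}[A common-path fit is causal]\label{thm:two}
Fix any correlation matrix $\Phi_1\succ0$, and let group 2 follow \eqref{eq:sem}
with any fixed $B_2=B$ and $C_2=C$. For almost every $\omega_2\in\mathcal W(C)$,
every common-path fit $H$ to $(\Phi_1,\Phi_2)$ has the following properties.
\begin{enumerate}
\item[(i)] If $j\to k$ is an edge of $H$ that is not loose, then
$\beta_{jk}(\Phi_2)=B_{jk}\sigma_{2j}/\sigma_{2k}$ and $C_{jk}=0$, and the graph
of $B$ has no directed path from $k$ to $j$.
\item[(ii)] If $k$ is on no loose edge, then $k$ has the same parents in $H$ as
in the graph of $B$, and $\zeta_k$ is independent of the other disturbances.
\end{enumerate}
In particular, if $H$ has no bridge, then $H$ is the graph of $B$ and $C=0$.
\end{theorem}

The theorem does not assume that the two groups share a causal structure. Its
conclusion holds with probability one whenever $\omega_2$ has a conditional
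density given $(\Phi_1,B,C)$. The main step is the following proposition, which
says that coefficients that are constant up to rescaling are in fact constant,
except on loose edges.

\begin{proposition}\label{prop:const}
Let $\Sigma(\omega)=A\{C+\diag(\omega)\}A^\top$. Suppose that $H$ is a
common-path fit to $(\Phi_1,\corr\Sigma(\omega))$ for a set of $\omega$ of
positive measure. Then $H$ induces $\Sigma(\omega)$ for all
$\omega\in\mathcal W(C)$, and $\beta_{jk}(\Sigma(\omega))$ is constant in
$\omega$ on every edge that is not loose.
\end{proposition}

The exception cannot be narrowed.

\begin{proposition}[Loose edges may be spurious]\label{prop:loose}
Let $j\to k$ be a loose edge of a DAG $H$. There is a pair $(B,C)$, with no
directed path between $j$ and $k$, such that if both groups have these parameters
then $H$ is a common-path fit for all $\omega_1,\omega_2\in\mathcal W(C)$.
\end{proposition}

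For the model of \citet{ZCM} we obtain the exact gain from a second group.

\begin{corollary}[The identified class]\label{cor:mec}
Let $B_1=B_2$ have an acyclic graph $G^*$, let $C_1=C_2=0$, and let $\Phi_1$ be
faithful to $G^*$. For almost every $\omega_2$, the common-path fits with the
fewest edges are exactly the DAGs in the MEC of $G^*$ that agree with $G^*$ on
every edge that is not a bridge.
\end{corollary}

For instance, the TIMSS graph of \citet{ZCM} leaves the edge between home
educational resources and digital self-efficacy undirected. Both are parents of
science achievement, so this edge lies on a triangle. Under their model, a second
country with the same coefficients and generic variances would orient it, whatever
the item parameters in that country.

\begin{example}[Mediation]
Let $H$ have edges $1\to2\to3$ and $1\to3$. The proportion mediated is
\[
\pi=\frac{\beta_{12}\beta_{23}}{T_{13}}
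=\frac{\Phi_{12}(\Phi_{23}-\Phi_{12}\Phi_{13})}{(1-\Phi_{12}^2)\,\Phi_{13}},
\]
where subscripts index the entries of one correlation matrix. The only cycle
ratio is $\pi/(1-\pi)$. Suppose that two groups have nonzero paths of the same
signs, a nonzero $T_{13}$, and the same $\pi$. By Theorem~\ref{thm:two}, outside
a null set of variances, the mediation model is correctly ordered and
unconfounded in group 2. In a single group this model is saturated and cannot be
tested at all.
\end{example}

\subsection{Four Groups: Feedback and Confounding}\label{sec:four}

When feedback or confounding is widespread, no DAG will be a common-path fit, and
one must identify the system itself. Let $G$ be any directed graph without
self-loops, with $|G|$ edges; both $j\to k$ and $k\to j$ may be present. Let
$\Theta_G$ be the set of parameters $\theta=(B,C,\omega_1,\ldots,\omega_R)$ in
which $B_g=B$ is supported on $G$ and $C_g=C$ for all $g$. It is an open subset
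of a Euclidean space of dimension $|G|+\binom m2+Rm$. We call $B$ \emph{stable}
if the product of its entries around each directed cycle, the loop gain, is less
than one in absolute value.

\begin{theorem}[Identification without anchors]\label{thm:four}
Suppose that either
\begin{enumerate}
\item[(a)] $R\ge4$ and $m\ge10$, with $G$ arbitrary, or
\item[(b)] $R\ge3$ and each node of $G$ is adjacent to at most $(m-4)/2$ others.
\end{enumerate}
For almost every $\theta\in\Theta_G$, the following statements hold for every
$G'$ with $|G'|\le|G|$ and every $\theta'\in\Theta_{G'}$ that yields the same
$\Phi_1,\ldots,\Phi_R$.
\begin{enumerate}
\item[(i)] There is one positive diagonal matrix $S$ with
$\Sigma'_g=S\Sigma_gS$ for all $g$.
\item[(ii)] If $G$ is acyclic, or if $B$ and $B'$ are both stable, then
$B'=S^{-1}BS$ and $\Psi'_g=S\Psi_gS$ for all $g$.
\end{enumerate}
Conversely, let $R=3$, $m\ge2$, and let $G$ be the complete directed graph. For
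almost every $\theta$ there are parameters arbitrarily close to $\theta$ that
yield the same correlations, violate (i), and have different standardized
coefficients in group 1.
\end{theorem}

Part (i) identifies every ratio $\sigma_{gk}/\sigma_{1k}$. Part (ii) leaves only
the choice of one unit for each construct, which no data can remove. The bound
$|G'|\le|G|$ expresses the usual preference for the sparsest model and is vacuous
for the complete graph. By exchanging roles, it can also be dropped in case (a)
if $\theta'$ lies outside the exceptional null set of $G'$. Some lower bound on
$m$ is needed in (a): for $m\le6$ and $R=4$, the complete graph has more free
parameters than there are correlations.

The proof compares tangent spaces. For positive diagonal matrices
$D=(D_1,\ldots,D_R)$ with $D_1=I$, put
\[
F_G(\theta,D)=(D_g\Sigma_gD_g)_{g=1}^R ,
\]
and let $\mathcal T_\theta$ be the image of the differential of $F_G$ at
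$(\theta,I)$. Write $e_k$ for the $k$th unit vector and
$E_{ij}=e_ie_j^\top+e_je_i^\top$. We use three kinds of symmetric matrices $Y$:
\begin{enumerate}
\item[(Y1)] $Y=E_{ij}$, where $i\ne j$ are not adjacent;
\item[(Y2)] $Y=E_{ij}+E_{i'j}$, where $i,i',j$ are distinct and $j\to i$ is not
an edge;
\item[(Y3)] $Y=e_ie_i^\top$, where $i$ has at least two children.
\end{enumerate}

\begin{proposition}\label{prop:rank}
Let $R=4$ and $m\ge10$. For almost every $\theta\in\Theta_G$, the differential of
$F_G$ at $(\theta,I)$ is injective. Moreover, for each $Y$ in (Y1)--(Y3), if
$(t_gY)_g\in\mathcal T_\theta$ and $t_1=0$, then all $t_g=0$. The same holds for
$R=3$ and $Y$ in (Y1) under the degree bound in Theorem~\ref{thm:four}(b).
\end{proposition}

A competing system with different scales would produce a nonzero tangent vector
of one of these forms.

\section{Proposed Method and Large-sample Theory}\label{sec:large}

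\paragraph{Step 1: Separate calibration.}
Estimate each $\Phi_g$ from its own group, with no structural restriction. Write
$\Phi=(\Phi_g)_g$, and choose $\epsilon_n\to0$ such that
\begin{equation}\label{eq:est}
\mathbb P(\|\widehat\Phi-\Phi\|>\epsilon_n)\longrightarrow0 ,
\end{equation}
where $n$ is the smallest group size and $m$ and $R$ are fixed. For a root-$n$
consistent estimator, such as the pairwise likelihood estimator under its usual
regularity conditions \citep{Kats}, one may take $\epsilon_n=\log n/\sqrt n$.

\paragraph{Step 2, two groups: Certification.}
Fix $c>0$. Accept a pair $(H,\Phi')$ if $\|\Phi'-\widehat\Phi\|\le\epsilon_n$ and
$H$ is a common-path fit to $\Phi'$ with $|\beta_{jk}|,|T_{jk}|\ge c$ on all edges
in both groups. Report $\beta_{jk}(\Phi'_2)$ for the edges that are not loose.
The candidates $H$ may come from any search, including DAG-CLIP.

\paragraph{Step 2, more groups: Sparsest fit.}
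Call $\theta$ \emph{normalized} if $\Sigma_1=\Phi_1$. Among the normalized stable
parameters, on any graph, whose correlations are within $\epsilon_n$ of
$\widehat\Phi$, choose $\widehat\theta$ with the fewest nonzero coefficients.

\begin{theorem}[Large-sample guarantees]\label{thm:large}\leavevmode
\begin{enumerate}
\item[(i)] Let $(\Phi_1,B_2,C_2)$ range over a compact set $\mathcal K$ of
admissible values. Let $\omega_2$ have a density bounded by $L$ and supported on
a compact set $\mathcal U$ contained in every $\mathcal W(C_2)$. Suppose that
\eqref{eq:est} holds uniformly on $\mathcal K\times\mathcal U$. Then, for each
$\delta>0$, the probability that some accepted pair reports a coefficient with
\[
|\beta_{jk}(\Phi'_2)-B_{2,jk}\sigma_{2j}/\sigma_{2k}|\ge\delta
\]
tends to zero, uniformly over $\mathcal K$ and over such densities.
\item[(ii)] Suppose that condition (a) or (b) of Theorem~\ref{thm:four} holds,
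together with \eqref{eq:est}. For almost every stable $\theta\in\Theta_G$, the
estimator $\widehat\theta$ converges in probability to the normalized version of
$\theta$, and its graph equals $G$ with probability tending to one.
\end{enumerate}
\end{theorem}

The margin $c$ in part (i) is checked on the fitted model. No strong faithfulness
condition is placed on the true system. By \eqref{eq:est}, any DAG that is a
common-path fit to the true $\Phi$ with margin $c$ is accepted with probability
tending to one.

\section{Discussion}\label{sec:dis}

Unknown units and Markov equivalence are usually treated as separate obstacles,
with the first to be removed before several groups can be used against the
second. Under the conditions of Section~\ref{sec:id}, causal structure can be
learned without first linking the scales, and in Theorem~\ref{thm:four} the
linking comes out as a result.

Several limitations remain. First, the theory is linear and Gaussian, and it needs
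all disturbance variances to vary generically. Groups that are nearly alike will
carry little information, and latent means are not identified. Second,
Theorem~\ref{thm:two} is silent when no DAG fits, while Theorem~\ref{thm:four}
requires a generic, and hence dense, matrix $C$ that is common to the groups.
Identification under a prescribed sparse pattern of confounding is left open.
Third, we do not settle whether four groups suffice for every graph when
$m=7,8,9$. Finally, the sparsest fit involves a nonconvex search for which we
give no efficient algorithm, and we have not studied finite-sample performance.

\appendix
\section*{Appendix}

We use the fact that a rational function that vanishes on a set of positive
measure vanishes identically. We also use the following facts about semialgebraic
sets \citep{vdD}. They are closed under projections and Boolean operations. Such
a set is null if and only if it has empty interior, or equivalently less than
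full dimension. Semialgebraic maps do not raise dimension, and injective ones
preserve it. For nonempty $\Gamma$, the set $\overline\Gamma\setminus\Gamma$ has
smaller dimension than $\Gamma$. A semialgebraic family of nonempty sets, indexed
by an open set, has a selection that is continuously differentiable on a dense
open subset.

\section{Proofs for Section~\ref{sec:two}}

\subsection{Proof of Proposition~\ref{prop:const}}\label{app:const}

Number the nodes in a topological order of $H$, and let $[k]=\{1,\ldots,k\}$.
Under $\Sigma=\Sigma(\omega)$, regress $\xi_k$ on $\xi_{[k-1]}$. Let
$\beta_{jk}$, $j<k$, be the coefficients and $\psi_k$ the residual variance. Let
$T_{jk}$ be the coefficient of $\xi_j$ in the regression of $\xi_k$ on
$\xi_{[j]}$. These are rational functions of $\omega$. The DAG $H$ induces
$\Sigma$ exactly when $\beta_{jk}=0$ off its edges, and then $\beta_{jk}$ and
$T_{jk}$ are the quantities of Section~\ref{sec:two}.

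A change of units multiplies $\beta_{jk}$ and $T_{jk}$ by the same factor and
preserves cycle ratios. The following therefore hold on a set of positive
measure, and hence identically in $\omega$:
\begin{enumerate}
\item[(I1)] $\beta_{jk}=0$ if $j\to k$ is not an edge of $H$;
\item[(I2)] $T_{jk}=\kappa_{jk}\beta_{jk}$ on each edge, with a constant
$\kappa_{jk}\ne0$;
\item[(I3)] each cycle ratio is a nonzero constant.
\end{enumerate}
Let $\mathcal O$ be the dense open subset of $\mathcal W(C)$ on which all edge
coefficients are nonzero.

\paragraph{Step 1: One variance moves the coefficients along one path.}
Fix $\omega\in\mathcal O$ and a column $a=Ae_l$. Adding $t$ to $\omega_l$ replaces
$\Sigma$ by $\Sigma+taa^\top$. At $t=0$ define
\[
w_k=e_k-\sum_{j<k}\beta_{jk}e_j,\qquad u_k=w_k^\top a,\qquad
v^{(k)}=\Sigma_{[k],[k]}^{-1}a_{[k]},\qquad q_k=a^\top v^{(k)},
\]
where $v^{(k)}$ is padded with zeros. Since
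$\Sigma_{[k],[k]}^{-1}=\sum_{i\le k}w_iw_i^\top/\psi_i$,
\begin{equation}\label{eq:vq}
v^{(k)}=\sum_{i\le k}\frac{u_i}{\psi_i}w_i,\qquad
q_k=\sum_{i\le k}\frac{u_i^2}{\psi_i},\qquad v^{(k)}_k=\frac{u_k}{\psi_k}.
\end{equation}
The Sherman--Morrison formula gives, for some constants $c_{jk}$,
\begin{equation}\label{eq:sm}
\beta_{jk}(t)=\beta_{jk}+\frac{t\,u_kv_j^{(k-1)}}{1+tq_{k-1}},\qquad
T_{jk}(t)=T_{jk}+\frac{t\,c_{jk}v_j^{(j)}}{1+tq_j}.
\end{equation}

Say that a pair $j<k$ \emph{moves} if $\beta_{jk}(t)$ is not constant, that is,
if $u_kv_j^{(k-1)}\ne0$. A moving pair is an edge, by (I1). By (I2),
$T_{jk}(t)$ is then nonconstant with the same pole as $\beta_{jk}(t)$. Hence
$u_j\ne0$ and $q_j=q_{k-1}$. By \eqref{eq:vq}, $j$ and $k$ are consecutive
elements of the support $\{i_1<\cdots<i_p\}$ of $u$.

Now let $s<p$ and $k=i_{s+1}$, so that $v^{(k-1)}=v^{(i_s)}$. Every nonzero entry
$j$ of this vector gives a moving pair $(j,k)$, so $j=i_s$. That entry is nonzero
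by \eqref{eq:vq}. Thus
\begin{equation}\label{eq:unit}
v^{(i_s)}\text{ is a nonzero multiple of }e_{i_s}\qquad(s<p),
\end{equation}
and the moving edges are exactly those of the path $i_1\to\cdots\to i_p$. Their
poles $-1/q_{i_s}$ are finite and distinct. If $p\ge2$, then \eqref{eq:vq} and
\eqref{eq:unit} give $w_{i_1}\in\spn(e_{i_1})$ and
$w_{i_s}\in\spn(e_{i_s},e_{i_{s-1}})$ for $1<s<p$. As $\omega\in\mathcal O$, the
node $i_1$ has no parent, and $i_{s-1}$ is the only parent of $i_s$ for $1<s<p$.

\paragraph{Step 2: Moving edges are bridges.}
Suppose that a cycle contains $N\ge1$ moving edges. Each of their coefficients is
a rational function of $t$ of degree one, with one zero and one pole on the
Riemann sphere. By (I3), each of the $N$ distinct finite poles must be a zero of
another of these coefficients. This uses up all $N$ zeros. Consequently:
\begin{quote}
$(*)$ A cycle that contains a moving edge contains at least two, and none of
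their coefficients tends to zero as $t\to\infty$.
\end{quote}

Suppose that the coefficient on some edge of a cycle is not constant in $\omega$.
Then for some column $a$ this edge moves at every point of a nonempty open subset
of $\mathcal O$. At each such point, $(*)$ gives a moving edge $j\to k$ on the
cycle that is not the last edge of the path. By Step 1, $j$ is the only parent of
$k$. By \eqref{eq:unit}, $a_{[k]}$ is a nonzero multiple of $\Sigma_{[k],k}$.
Hence $a_k\ne0$ and
\begin{equation}\label{eq:prop}
\Sigma_{jk}(\omega)=\gamma\,\Sigma_{kk}(\omega),\qquad\gamma=a_j/a_k .
\end{equation}
There are finitely many edges, so one of them serves on a set of positive
measure. For that edge \eqref{eq:prop} holds identically.

Differentiating \eqref{eq:prop} gives $a'_k(a'_j-\gamma a'_k)=0$ for every column
$a'$ of $A$. Rows $j$ and $k$ of $A$ are linearly independent, so some column has
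$a'_j\ne\gamma a'_k$. For this column $a'_k=0$ and $a'_j\ne0$. Along it, from any
point of $\mathcal O$,
\[
\beta_{jk}(t)=\frac{\Sigma_{jk}}{\Sigma_{jj}+t(a'_j)^2},\qquad\Sigma_{jk}\ne0 .
\]
So $j\to k$ moves and its coefficient tends to zero, which contradicts $(*)$.

All moving edges are therefore bridges, and by Step 1 they are loose. On any
other edge, all partial derivatives of the coefficient vanish on $\mathcal O$, so
the coefficient is constant. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

There are finitely many DAGs. We may discard those that fit only on a null set of
$\omega_2$, and so assume the setting of Section~\ref{app:const}.

Call the connected components of the graph of loose edges \emph{clusters},
counting isolated nodes as clusters. Since loose edges are bridges:
\begin{enumerate}
\item[(C1)] every edge with both ends in one cluster is loose;
\item[(C2)] a node outside a cluster has at most one neighbor in it;
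\item[(C3)] the clusters can be ordered so that all edges between them point
forwards.
\end{enumerate}
Indeed, a failure of any of these would give either a cycle of the skeleton
through a loose edge or a directed cycle in $H$.

Fix $\omega\in\mathcal O$. Split the matrix $\beta=(\beta_{jk})$ as $B_0+B_\ell$,
where $B_\ell$ carries the loose edges. By Proposition~\ref{prop:const}, $B_0$
does not depend on $\omega$. Only a loose edge can enter the tail of a loose edge,
so $B_0B_\ell=0$. With $W_0=I-B_0^\top$, this gives
\[
I-\beta^\top=(I-B_\ell^\top)W_0 .
\]
For each column $a$ of $A$, we showed that $u=(I-\beta^\top)a$ is supported on
one node or on a path of loose edges, and hence within one cluster. The matrix
$I-B_\ell^\top$ is block diagonal over clusters. Therefore column $l$ of the
invertible matrix $M=W_0A$ is supported within one cluster, say $Q(l)$. By
invertibility, each cluster $Q$ equals $Q(l)$ for exactly $|Q|$ indices $l$, and
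row $l$ of $M^{-1}$ is supported in $Q(l)$.

We have $W=M^{-1}W_0$ and $W_{ll}=1$. Hence $l$ belongs to $Q(l)$ or is a parent
in $H$ of a member of $Q(l)$. Take the clusters in the order (C3). By induction,
all nodes of earlier clusters are assigned to those clusters, so the $|Q|$
indices assigned to $Q$ are the members of $Q$. Thus $M$ is block diagonal, and
for $k\in Q$,
\begin{equation}\label{eq:rows}
W_{k\cdot}=\sum_{k'\in Q}(M^{-1})_{kk'}(W_0)_{k'\cdot}.
\end{equation}
By (C1), entry $k$ of \eqref{eq:rows} gives $(M^{-1})_{kk}=1$. If $j\to k$ is not
loose, then $j\notin Q$, and by (C2) entry $j$ gives $B_{jk}=(B_0)_{jk}$.
Standardizing gives the formula in (i). Equation \eqref{eq:rows} also shows that
all edges of $B$ between clusters point forwards, so there is no directed path
from $k$ to $j$. If $Q=\{k\}$, it gives $W_{k\cdot}=(W_0)_{k\cdot}$, so the
parent sets agree. Finally,
\[
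\Psi_2=W\Sigma W^\top
=M^{-1}(I-B_\ell^\top)^{-1}\diag(\psi)(I-B_\ell)^{-1}M^{-\top}
\]
is block diagonal. Hence $C$ vanishes between clusters, which completes (i) and
(ii). \qed

\subsection{Proofs of Proposition~\ref{prop:loose} and Corollary~\ref{cor:mec}}

Recall that two DAGs are Markov equivalent if and only if they have the same
skeleton and v-structures, and that they then induce the same matrices.

\begin{lemma}\label{lem:bridge}
Let two Markov equivalent DAGs differ only on bridges and induce $\Sigma$. They
assign the same coefficient to each edge that is not a bridge. In each DAG, the
coefficient on a bridge $i\to k$ is $\Sigma_{ik}/\Sigma_{ii}$.
\end{lemma}

\begin{proof}
Suppose that $j\to k$ is not a bridge. A bridge $i\to k$ in either DAG lies on no
triangle, so it forms a v-structure with $j\to k$ and is present in both. Thus
$k$ has the same parents in both DAGs, which proves the first claim. For any
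bridge $i\to k$, a collider-free path from $i$ to another parent of $k$ would have
to start with $i\to k$, and would create a directed cycle. So $i$ is uncorrelated
with the other parents of $k$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loose}]
Reverse the part $i_1\to\cdots\to j$ of the path that makes $j\to k$ loose. This
gives a Markov equivalent DAG $H'$ in which $j$ has no parent. Let $B$ equal one
on every edge of $H'$ except $j\to k$, and zero elsewhere. Let
$C_{jk}=C_{kj}=1$ be the only nonzero entries of $C$. Then $\xi_j=\zeta_j$, and
$\zeta_k$ equals $\xi_j/\omega_j$ plus a term independent of the other
disturbances. So $H'$ induces $\Sigma(\omega)$ with positive coefficients, and
only the coefficient on the bridge $j\to k$ depends on $\omega$. By
Lemma~\ref{lem:bridge}, $H$ has positive coefficients, hence positive total
effects on its edges, and constant cycle ratios.
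\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mec}]
Let $H$ be in the MEC of $G^*$ and differ from it only on bridges. A zero value of
$\beta_{jk}(\Phi_1)$ or $T_{jk}(\Phi_1)$ on an edge would be a conditional
independence between adjacent nodes, which faithfulness excludes. By
Lemma~\ref{lem:bridge}, the signs and cycle ratios of $H$ in both groups are those
of $B_1$. So $H$ is a common-path fit. Conversely, by faithfulness every DAG
outside the MEC that induces $\Phi_1$ has more edges than $G^*$
\citep[Theorem 4]{Chickering}. A sparsest fit thus lies in the MEC, and by
Theorem~\ref{thm:two} all its edges that are not bridges are edges of $G^*$.
\end{proof}

\section{Proofs for Section~\ref{sec:four}}

\subsection{Proof of Proposition~\ref{prop:rank}}

\paragraph{Step 1: The linear system.}
Let $(\dot B,\dot\Psi_g,\dot D_g)$ be a tangent direction. Thus $\dot B$ is
supported on $G$, each $\dot\Psi_g-\dot\Psi_1$ is diagonal, and $\dot D_1=0$.
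Suppose that its image under the differential of $F_G$ is $(-t_gY)_g$, with
$t_1=0$. We must show that the direction and all $t_g$ are zero. Injectivity of
the differential is the same calculation with $t$ omitted.

Put $Z=\dot B^\top A$ and $X_g=W\dot D_gA$. Multiplying the equation for group
$g$ by $W$ on the left and $W^\top$ on the right gives
\[
\dot\Psi_g+Z\Psi_g+\Psi_gZ^\top+X_g\Psi_g+\Psi_gX_g^\top+t_gWYW^\top=0 .
\]
Write $P=\Psi_1$. Collect the groups $g\ge2$ into vectors in $\mathbb R^{R-1}$:
\[
\lambda_k=(\omega_{gk}-\omega_{1k})_g,\qquad x_k=(\dot D_{g,kk})_g,\qquad
X_{kl}=(X_{g,kl})_g,\qquad t=(t_g)_g .
\]
Subtract the equation for group 1 and take the entry $(k,l)$ with $k\neq l$. With
$\circ$ denoting the entrywise product,
\begin{equation}\label{eq:lin}
Z_{lk}\lambda_k+Z_{kl}\lambda_l+\sum_h(X_{kh}P_{hl}+X_{lh}P_{hk})
+X_{lk}\circ\lambda_k+X_{kl}\circ\lambda_l+(WYW^\top)_{kl}\,t=0 .
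\end{equation}
It suffices to show that \eqref{eq:lin} forces $(\dot B,x,t)=0$, since then every
$\dot\Psi_g=0$. The coefficients of this system are rational in $(B,P,\lambda)$,
which are free coordinates for $\theta$. So it suffices to find one value of
$(B,P,\lambda)$, with $B$ supported on $G$, at which the system is injective. At
this value $P$ need not be positive definite.

\paragraph{Step 2: Three groups and a sparse graph.}
Take $B=0$, all $P_{kl}=1$, and pairwise independent $\lambda_k\in\mathbb R^2$.
Then \eqref{eq:lin} reads
\[
\dot B_{kl}\lambda_k+\dot B_{lk}\lambda_l+x_k+x_l+Y_{kl}t=0 .
\]
For $Y$ in (Y1), we get $x_k+x_l=0$ on all nonadjacent pairs other than
$\{i,j\}$. These pairs form a graph with minimum degree at least $m/2$ and at
least $m^2/4+m/2-1>m^2/4$ edges. It is connected and, by Mantel's theorem,
contains a triangle. Hence $x=0$. Then $t=0$ from the pair $\{i,j\}$, and finally
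$\dot B=0$.

\paragraph{Step 3: Four groups, cases (Y1) and (Y2).}
Label the nodes so that those named in $Y$ lie in $\{8,\ldots,m\}$. Define two
disjoint sets of pairs.
\begin{itemize}
\item Type I: the pairs within $\{1,\ldots,6\}$ that meet $\{1,2,3\}$, and the
pairs $\{4,k\}$ and $\{5,k\}$ for $k\ge7$.
\item Type II: the three pairs within $\{4,5,6\}$, the pairs $\{6,k\}$ for
$k\ge7$, and the pairs $\{1,7\}$, $\{2,7\}$, $\{3,7\}$.
\end{itemize}
For each type II pair that is adjacent in $G$, choose one edge $k\to l$ joining
it and set $B^0_{kl}=1$. All other entries of $B^0$ are zero. Let
$\mu_1,\ldots,\mu_m\in\mathbb R^3$ be generic; in particular any three are
independent. For a small number $s\ne0$, take
\[
B=sB^0,\qquad \lambda_k=\mu_k/s,\qquad P_{kl}=1,
\]
and substitute $\dot B=sV$. Then $X_{kk}=x_k+O(s)$, and
$X_{kl}=sB^0_{lk}(x_k-x_l)+O(s^2)$ for $k\ne l$. As $s\to0$, the system
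\eqref{eq:lin} tends to
\begin{equation}\label{eq:lim}
V_{kl}\mu_k+V_{lk}\mu_l+x_k+x_l
+(x_l-x_k)\circ(B^0_{kl}\mu_k-B^0_{lk}\mu_l)+Y_{kl}t=0 .
\end{equation}
Injectivity is an open condition, so it is enough to show that \eqref{eq:lim}
forces $(V,x,t)=0$. Note that $Y_{kl}=0$ on all pairs of types I and II.

\emph{Type I pairs.} Here $\det(\mu_k,\mu_l,x_k+x_l)=0$. In terms of the cross
products $f_k=x_k\times\mu_k$, this says
\[
\mu_l^\top f_k=\mu_k^\top f_l,
\]
and we also have $\mu_k^\top f_k=0$. Define a $3\times3$ matrix $N$ by
$N\mu_k=f_k$ for $k=1,2,3$. The pairs within $\{1,2,3\}$ show that $N$ is
symmetric. The pairs joining $\{1,2,3\}$ to $\{4,5,6\}$ then give $f_k=N\mu_k$
for $k=4,5,6$. So $\mu_k^\top N\mu_k=0$ for $k=1,\ldots,6$. Six generic points of
the projective plane lie on no conic, so $N=0$. For $k\ge7$, the vector $f_k$ is
now orthogonal to $\mu_4$, $\mu_5$ and $\mu_k$, so it is zero too. Hence
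$x_k=\tau_k\mu_k$ for all $k$, with scalars $\tau_k$.

\emph{Type II pairs.} If $k$ and $l$ are not adjacent, then \eqref{eq:lim} reads
$\tau_k\mu_k+\tau_l\mu_l=0$, so $\tau_k=\tau_l=0$. If $B^0_{kl}=1$, it gives
\begin{equation}\label{eq:tau}
\tau_l\det(\mu_k,\mu_l,\mu_k\circ\mu_l)
=\tau_k\det(\mu_k,\mu_l,\mu_k\circ\mu_k).
\end{equation}
Both determinants are nonzero polynomials. This is clear for the second. At
$\mu_l=\mu_k\circ\mu_k$, the first is a Vandermonde determinant times the product
of the entries of $\mu_k$. So across every type II pair, $\tau_k=0$ if and only
if $\tau_l=0$. These pairs connect all nodes, and it remains to find one zero.

If two of the nodes $4,5,6$ are not adjacent, we have one. Otherwise
\eqref{eq:tau} gives three equations in $\tau_4,\tau_5,\tau_6$. Specialize
$\mu_l=\mu_k\circ\mu_k$ on one of the three edges $k\to l$, keeping $\mu_k$ and
the third vector generic. That equation becomes $\tau_l=0$. The other two still
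have nonzero coefficients, so the only solution is zero. The determinant of the
three equations is thus a nonzero polynomial, and $\tau_4=\tau_5=\tau_6=0$ for
generic $\mu$. This proves $x=0$.

\emph{The remaining unknowns.} In case (Y1), the pair $\{i,j\}$ gives $t=0$. In
case (Y2) we have $V_{ji}=0$, so the pairs $\{i,j\}$ and $\{i',j\}$ give
$t\in\spn(\mu_i)\cap\spn(\mu_{i'},\mu_j)=\{0\}$. In both cases \eqref{eq:lim}
then gives $V=0$.

\paragraph{Step 4: Four groups, case (Y3).}
Let $c,c'$ be two children of $i$, and label the nodes so that $i,c,c'\ge8$. Use
the construction of Step 3 on the nodes other than $i$. Let $B^1$ have
$B^1_{ic}=B^1_{ic'}=1$ and all other entries zero. Take
\[
B=B^1+sB^0,\qquad\lambda_i=\mu_i,\qquad P_{i1}=P_{i2}=1,\qquad
P_{il}=0\quad(l\ne1,2).
\]
Substitute $\dot B_{ik}=V_{ik}$, and $\dot B_{hk}=sV_{hk}$ for $h\ne i$.

Node $i$ has no parent in $B$, so $A_{il}=0$ for $l\ne i$. Consequently, the
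$X_{kl}$ with $k,l\ne i$ are as in Step 3, and for $l\ne i$ we have
\[
X_{ii}=x_i,\qquad X_{il}=0,\qquad X_{li}\to B^1_{il}(x_l-x_i).
\]
Also $Z_{kl}\lambda_l\to V_{lk}\mu_l$ for all $k\ne l$, and
$WYW^\top\to yy^\top$ with $y=e_i-e_c-e_{c'}$. For $k,l\ne i$, the limit of
\eqref{eq:lin} is therefore \eqref{eq:lim}, with $Y_{kl}$ replaced by $y_ky_l$
and with the additional term
\[
B^1_{ik}P_{il}(x_k-x_i)+B^1_{il}P_{ik}(x_l-x_i).
\]
For a pair $\{i,l\}$, the limit is
\[
V_{il}\mu_i+V_{li}\mu_l+P_{il}(x_i+x_l)+B^1_{il}(x_l-x_i)\circ\mu_i+y_lt=0 .
\]

On the pairs of types I and II that avoid $i$, both $y_ky_l$ and the additional
term vanish. Step 3 thus gives $x_k=0$ for $k\ne i$. The pairs $\{i,1\}$,
$\{i,2\}$ and $\{c,1\}$ now give
\[
x_i\in\spn(\mu_i,\mu_1)\cap\spn(\mu_i,\mu_2)\cap\spn(\mu_c,\mu_1)=\{0\}.
\]
The three pairs within $\{i,c,c'\}$ then give
\[
t\in\spn(\mu_i,\mu_c)\cap\spn(\mu_i,\mu_{c'})\cap\spn(\mu_c,\mu_{c'})=\{0\},
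\]
and finally $V=0$. There are finitely many matrices $Y$, so the union of the
exceptional sets is null. \qed

\subsection{Proof of Theorem~\ref{thm:four}}

\paragraph{Part (i).}
The matrix $S$ is determined by group 1. By applying the result to subsets of
groups that contain group 1, we may take $R=4$ in case (a) and $R=3$ in case (b).
After a change of units in $\theta'$, we have $\Sigma'_1=\Sigma_1$. Equality of
the correlations then means that $\Sigma_g=\Delta_g\Sigma'_g\Delta_g$ for positive
diagonal matrices $\Delta_g$ with $\Delta_1=I$. We must show that every
$\Delta_g=I$.

The set of $\theta$ for which this can fail is semialgebraic. Suppose that it is
not null. Then there are a graph $G'$ with $|G'|\le|G|$, a nonempty open set of
$\theta$, and a continuously differentiable choice of $(\theta',\Delta)$ on that
set, with some $\Delta_g\ne I$ at every point, such that
\[
F_G(\theta,D)=F_{G'}\bigl(\theta'(\theta),D\Delta(\theta)\bigr)
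\qquad\text{for all }D .
\]
Differentiate at a point $(\theta,I)$ where Proposition~\ref{prop:rank} applies.
The space $\mathcal T_\theta$ is contained in the image of the differential of
$F_{G'}$ at $(\theta',\Delta)$. Its dimension equals that of the domain of $F_G$,
which is at least that of the domain of $F_{G'}$. So the two spaces are equal.

For any symmetric $Y$, adding a small multiple of $W'YW'^\top$ to every $\Psi'_g$
stays within $\Theta_{G'}$. Hence $(\Delta_gY\Delta_g)_g\in\mathcal T_\theta$.
The same variation in $\Theta_G$ gives $(Y)_g\in\mathcal T_\theta$. Therefore
\[
(\Delta_gY\Delta_g-Y)_g\in\mathcal T_\theta\qquad\text{for every symmetric }Y .
\]
Let $r_k=(\Delta_{g,kk})_g$, a vector with positive entries.
Proposition~\ref{prop:rank} yields three rules, of which the last two are used
only in case (a).
\begin{enumerate}
\item[(R1)] If $i\ne j$ are not adjacent, then $r_i\circ r_j=\mathbf1$.
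\item[(R2)] If $i,i',j$ are distinct, $r_i=r_{i'}=\mathbf1$, and $j\to i$ is not
an edge, then $r_j=\mathbf1$.
\item[(R3)] If $i$ has at least two children, then $r_i=\mathbf1$.
\end{enumerate}

In case (b), the nonadjacent pairs form a connected graph with a triangle, so (R1)
gives $r_k=\mathbf1$ for all $k$.

In case (a), we first find two nodes $i,i'$ with $r_i=r_{i'}=\mathbf1$. If two
nodes each have at least two children, use (R3). Otherwise some nine nodes have
at most one child each. They span at most nine edges, so by Tur\'an's theorem
three of them are pairwise nonadjacent, and (R1) gives $r_k=\mathbf1$ on these
three. Now take any node $j\ne i,i'$. Either $j$ has two children and (R3)
applies, or one of $i,i'$ is not its child and (R2) applies.

In both cases every $\Delta_g=I$, a contradiction.

\paragraph{Part (ii).}
By (i) we may take $S=I$. Put $K=W'A$ and $\Lambda_g=\Psi_g-\Psi_1$. For almost
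every $\theta$, the matrix $\Lambda_2$ is invertible and
$\Lambda_3\Lambda_2^{-1}$ has distinct diagonal entries. Each
$K\Lambda_gK^\top=\Psi'_g-\Psi'_1$ is diagonal, so
$K\Lambda_3\Lambda_2^{-1}K^{-1}$ is diagonal. Hence $K$ is a scaled permutation
matrix, and
\[
W'_{k\cdot}=W_{\pi(k)\cdot}/W_{\pi(k),k}
\]
for a permutation $\pi$. On a nontrivial cycle of $\pi$ we get
$B_{k,\pi(k)}\ne0$ and $B'_{\pi(k),k}=1/B_{k,\pi(k)}$. Then $B$ and $B'$ contain
directed cycles with reciprocal gains, which either hypothesis excludes. So
$W'=W$, and $\Psi'_g=W\Sigma_gW^\top=\Psi_g$.

\paragraph{The converse.}
Let $R=3$, let $C\ne0$, and let $\Lambda_2,\Lambda_3$ be as in part (ii). For
$\gamma$ near one, replace $\Sigma_2$ by $\gamma\Sigma_2$, which leaves $\Phi_2$
unchanged. Put $U_2=\gamma\Sigma_2-\Sigma_1$ and $U_3=\Sigma_3-\Sigma_1$. At
$\gamma=1$, the matrix $U_3U_2^{-1}$ has distinct real eigenvalues, and the rows
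of $W$ are left eigenvectors. For $\gamma$ near one the eigenvalues remain real
and distinct, and the left eigenvectors form a matrix $W'$ near $W$ with unit
diagonal. Since $U_2$ and $U_3$ are symmetric, both $W'U_2W'^\top$ and
$W'U_3W'^\top$ are diagonal. So $W'$ defines a parameter $\theta'$ near $\theta$
with covariance matrices $(\Sigma_1,\gamma\Sigma_2,\Sigma_3)$. For $\gamma\ne1$
it violates (i). Moreover $W'\ne W$, because $WU_2W^\top$ has off-diagonal part
$(\gamma-1)C$. As $\Sigma'_1=\Sigma_1$, the standardized coefficients in group 1
differ. \qed

\section{Proof of Theorem~\ref{thm:large}}

\paragraph{Part (i).}
For $\kappa\in\mathcal K$, let $\mathcal B(\kappa,\epsilon)$ be the set of
$\omega_2\in\mathcal U$ for which some $\Phi'$ within $\epsilon$ of the true
$\Phi$ has a common-path fit with margin $c$ and with an error of at least
$\delta$ on an edge that is not loose. The probability in question is at most
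\[
\mathbb P(\|\widehat\Phi-\Phi\|>\epsilon_n)
+L\operatorname{Leb}\mathcal B(\kappa,2\epsilon_n).
\]
Suppose that the second term does not tend to zero uniformly. By compactness
there are $\kappa_i\to\kappa$ and $\epsilon_i\to0$ with
$\operatorname{Leb}\mathcal B(\kappa_i,\epsilon_i)\ge b>0$. Since $\mathcal U$
has finite measure, the points that lie in infinitely many of these sets have
measure at least $b$.

For such a point, pass to a subsequence with the same DAG and the same edge. The
matrices $\Phi'$ converge to the true positive definite $\Phi$ at
$(\kappa,\omega_2)$. The Markov property, the margin, the equality of signs and
cycle ratios, and the error of at least $\delta$ all pass to the limit. So
Theorem~\ref{thm:two}(i) fails at $\kappa$ on a set of positive measure, a
contradiction.

\paragraph{Part (ii).}
Let $\Gamma$ be the set of pairs $(\Phi(\theta'),\theta')$ in which $\theta'$ is
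normalized and stable with at most $|G|$ nonzero coefficients. It is
semialgebraic of dimension $d=|G|+\binom m2+(R-1)m$. Map the parameter coordinate
into a ball by $\theta'\mapsto\theta'/(1+\|\theta'\|)$, so that $\overline\Gamma$
is compact. The projection $\mathcal Z$ of $\overline\Gamma\setminus\Gamma$ to
the first coordinate has dimension less than $d$.

By Theorem~\ref{thm:four}, the map $\theta\mapsto\Phi(\theta)$ is injective on the
$d$-dimensional set of normalized stable parameters in $\Theta_G$, apart from a
subset of lower dimension. So almost every stable $\theta$ satisfies the
conclusion of that theorem, has $\Phi(\theta)\notin\mathcal Z$, and has nonzero
coefficients on all edges of $G$. Fix such a $\theta$ and normalize it.

If a sequence in $\Gamma$ has first coordinates tending to $\Phi(\theta)$, then
each of its limit points lies in $\Gamma$, and hence equals
$(\Phi(\theta),\theta)$. With probability tending to one, $\theta$ is feasible in
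Step 2. In that event $\widehat\theta$ has at most $|G|$ nonzero coefficients and
$\|\Phi(\widehat\theta)-\Phi(\theta)\|\le2\epsilon_n$. Thus
$\widehat\theta\to\theta$ in probability. With probability tending to one, its
graph contains $G$ and has at most $|G|$ edges, so it equals $G$. \qed

\end{document}
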